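# Recovering Time-Varying Nonparanormal Graphical Models without Time Stamps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what can be learned about a time-varying nonparanormal graphical model when the index variable is never observed. The marginal distributions in this model do not change with time, so they carry no trace of the index. Nevertheless, for every correlation path of bounded variation, we determine all mixing distributions that generate the same data. There is exactly one source of ambiguity: uniform motion around a special ellipse of correlation matrices can be exchanged for uniform motion around a twin ellipse. This exchange can turn a four-cycle into a complete graph. If the path is continuous and never revisits a matrix, then its whole sequence of graphs is identified up to time reversal. For quantitatively injective paths of Hölder smoothness $\gamma>1$, we give a rank-based estimator with uniform error $(\log n)^{-\gamma}$ in any dimension $d\le e^{\sqrt n}$, and we prove a matching minimax lower bound.

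## 1. Introduction

We study the recovery of an evolving graph from observations whose times are unknown. In the model of Lu, Kolar and Liu (2018), a random vector $X\in\mathbb R^d$ and an index $Z\in[0,1]$ satisfy

$$Y:=(f_1(X_1),\dots,f_d(X_d))^T,\qquad Y\mid Z=z\sim N(0,\Sigma(z)).\tag{1}$$

Here the $f_j$ are unknown strictly increasing functions and $\Sigma(z)$ is a correlation matrix. The graph at time $z$ is the support of $\Omega(z)=\Sigma(z)^{-1}$. From $n$ copies of $(X,Z)$, those authors estimate a twice differentiable path at the rate $(\log(dn)/n)^{2/5}$.

In their application the index is age, which stands in for an unobserved stage of brain development. This suggests asking whether $Z$ is needed at all. The usual way to recover a hidden time is to follow a drift in the means or variances. Model (1) rules this out, because neither $f$ nor the diagonal of $\Sigma(z)$ depends on $z$. Every coordinate of $X$ is independent of $Z$, and no two observations share a time.

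We show that this invariance of the marginals is in fact what makes recovery possible. The paper has two contributions.

First, we solve the identification problem for all paths of bounded variation. The criterion is necessary and sufficient, and it holds against arbitrary competing mixing distributions. It requires no genericity and no rank condition on $\Sigma'(z)$. This matters for graphical models, where a change in one or two correlations has low rank. All the exceptions occur at velocities of rank four.

Second, we find the minimax rate for estimating the whole path in high dimensions. For twice differentiable injective paths, the rate without time stamps is exactly $(\log n)^{-2}$.

### 1.1 Related Literature

Zhou et al. (2010), Kolar et al. (2010) and Lu et al. (2018) estimate time-varying graphs by smoothing over an observed index. Work on hidden orderings uses changing means (Flammarion et al., 2019; Lo and Khoo, 2024) or a batch of observations from each time (Warren et al., 2025). Logarithmic rates and moment-matching lower bounds are familiar from additive deconvolution (Genovese et al., 2012; Rigollet and Weed, 2019).

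Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), and Blomenhofer et al. (2023) study their recovery from moments in the centered case. Bruni and Koch (1985) give sufficient conditions within a class of smoothly parametrized continuous mixtures. The closest work is Letac and Massam (2020). They show that continuous mixtures of centered Gaussians are not identifiable for $d\ge2$, and they ask for the extreme points of the set of mixing distributions that give a prescribed mixture. Theorem 1 answers this for every rectifiable distribution of correlation matrices.

The identity behind our twin ellipses is the mean value theorem of Ásgeirsson (1937). John (1938) and Cobos and Guilfoyle (2022) extend it to conjugate conics, whose geometry reappears in Lemma 14. Our contribution is the converse: on rectifiable sets there are no other identities.

Three further ideas are borrowed. Lemma 10 adapts dimension estimates for measures that satisfy a differential constraint (Arroyo-Rabasa et al., 2019). Lemma 12 is patterned on Wiener's lemma for atoms. Passing from linearized injectivity to stability is a standard strategy in inverse problems (Stefanov and Uhlmann, 2009).

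### 1.2 Notation

Let $\mathbb S_0$ be the symmetric $d\times d$ matrices with zero diagonal, and let $\mathbb A=\mathbf I+\mathbb S_0$. We write $D[\xi]=\xi^TD\xi$ and $u\odot v=(uv^T+vu^T)/2$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and $\|\cdot\|_{\max}$ is the largest absolute entry. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum.

*Length* means one-dimensional Hausdorff measure. An *arc* is an injective $C^1$ curve on a compact interval with nonvanishing derivative. A set is *rectifiable* if it is covered by countably many arcs and a set of length zero. The range of a path of bounded variation lies in a Lipschitz curve, so it is rectifiable (Federer, 1969, 3.2.29). Positive constants $c,C$ may change between occurrences.

## 2. Preliminaries

We observe independent copies $X_1,\dots,X_n$ of $X$ alone. An increasing change of the time scale cannot be detected, so we measure time by the quantiles of the index and take $Z$ uniform on $[0,1]$. Time reversal cannot be detected either, so our loss is

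$$\operatorname{dist}(\Sigma,\widetilde\Sigma)=\min\Big\{\sup_z\|\Sigma(z)-\widetilde\Sigma(z)\|_{\max},\ \sup_z\|\Sigma(z)-\widetilde\Sigma(1-z)\|_{\max}\Big\}.$$

The $j$-th coordinate of $X$ has distribution function $\Phi\circ f_j$. Hence the law of $X$ determines the law of $Y$, which is

$$\mathbb P_\mu=\int N(0,\Sigma)\,\mu(d\Sigma).$$

We call $\mu$, the distribution of $\Sigma(Z)$, the *occupation law*. The characteristic function of $\mathbb P_\mu$ is $\int e^{-\Sigma[\xi]/2}d\mu$. Thus $\mathbb P_\mu=\mathbb P_\nu$ if and only if, for every $\xi\in\mathbb R^d$, the variable $\Sigma[\xi]$ has the same law under $\mu$ and $\nu$.

The unit diagonal enters repeatedly through the following fact.

**(F)** A nonzero $D\in\mathbb S_0$ has trace zero. It is therefore indefinite, and its second singular value is at least $1/(d-1)$ times its first. If $D$ has rank two, then $D=u\odot v$ with $u,v$ real. Their supports are disjoint, because $u_jv_j=D_{jj}=0$.

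### 2.1 Ásgeirsson Ellipses

Let $\Sigma_0\in\mathbb A$. Let $u,v\in\mathbb C^d$ have disjoint supports, and suppose each has linearly independent real and imaginary parts. This requires $d\ge4$. For $t\in\mathbb R/2\pi\mathbb Z$, put

$$E(t)=\Sigma_0+\operatorname{Re}(e^{it}u\odot v),\qquad E^*(t)=\Sigma_0+\operatorname{Re}(e^{it}u\odot\bar v).\tag{2}$$

We call $E$ an *Ásgeirsson ellipse* and $E^*$ its *twin*. Let $\omega_E$ be the law of $E(t)$ for uniform $t$.

The set $E$ determines $\Sigma_0$, and it determines $u\odot v$ up to conjugation and a unimodular factor. It therefore determines $\omega_E$ and $E^*$. Twins are disjoint, and distinct ellipses meet in finitely many points.

Both $E(t)[\xi]$ and $E^*(t)[\xi]$ have the form $\Sigma_0[\xi]+|u^T\xi||v^T\xi|\cos(t+t_0)$, with different phases $t_0$. Consequently

$$\mathbb P_{\omega_E}=\mathbb P_{\omega_{E^*}}\tag{3}$$

whenever $E$ consists of correlation matrices. In that case so does $E^*$, with the same eigenvalue bounds.

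## 3. Estimation Method

Since $(1+i)^2/2=i$, we have

$$\chi_\Sigma(\xi):=\int_0^1e^{i\Sigma(z)[\xi]}dz=\mathbb E\,e^{(1+i)\xi^TY}.$$

Let $R_{lj}$ be the rank of $X_{lj}$ among $X_{1j},\dots,X_{nj}$. We replace the latent data by the normal scores $\widehat Y_{lj}=\Phi^{-1}(R_{lj}/(n+1))$ and set

$$\widehat\chi(\xi)=\frac1n\sum_{l=1}^ne^{(1+i)\xi^T\widehat Y_l}.$$

Given a class $\mathcal P$ of paths, take a finite $1/n$-net $\mathcal N\subset\mathcal P$ in the norm $\sup_z\|\cdot\|_{\max}$. Our estimator is

$$\widehat\Sigma\in\operatorname*{argmin}_{\widetilde\Sigma\in\mathcal N}\ \sup_{\|\xi\|_1^2\le m}|\widehat\chi(\xi)-\chi_{\widetilde\Sigma}(\xi)|,\qquad m=\frac{\log n}{400}.\tag{4}$$

It makes no attempt to date the individual observations.

## 4. Theoretical Properties

### 4.1 Identifiability

**Theorem 1 (All equivalent mixing distributions)** *Let $\mu$ be a probability measure on a rectifiable set of correlation matrices. Let $\nu$ be any probability measure on positive semidefinite matrices. Then $\mathbb P_\nu=\mathbb P_\mu$ if and only if*

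$$\nu=\mu+\sum_kc_k(\omega_{E_k^*}-\omega_{E_k})\tag{5}$$

*for a countable, possibly empty, family of Ásgeirsson ellipses $E_k$ and weights $c_k>0$ with $\sum_kc_k\omega_{E_k}\le\mu$.*

Thus $\mu$ is identifiable exactly when it dominates no positive multiple of any $\omega_E$. For each twin pair, let $a$ and $a^*$ be the largest multiples of $\omega_E$ and $\omega_{E^*}$ that $\mu$ dominates. The equivalent mixing distributions form the product of the intervals $[-a^*,a]$. The extreme points sought by Letac and Massam (2020) are its vertices.

**Corollary 2** *Suppose $\Sigma(\cdot)$ is continuous, injective and of bounded variation. Every model of the form (1) with the same law of $X$ has the same occupation law. If its path is also continuous and injective, that path is $\Sigma(z)$ or $\Sigma(1-z)$.*

Both results are proved in Appendix A.

### 4.2 Rate of Estimation

Let $\ell$ be the largest integer strictly below $\gamma$. The class $\mathcal H(\gamma,L)$ consists of the functions on $[0,1]$ with $|g^{(\ell)}(x)-g^{(\ell)}(y)|\le L|x-y|^{\gamma-\ell}$.

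**Assumption 4.1 (Smoothness)** *Every entry of $\Sigma(\cdot)$ belongs to $\mathcal H(\gamma,L)$, where $\gamma>1$ and $L>0$.*

**Assumption 4.2 (Injectivity)** *For some $\kappa>0$ and all $z,z'$, we have $\|\Sigma(z)-\Sigma(z')\|_{\max}\ge\kappa|z-z'|$.*

Let $\mathcal P_d(\gamma,L,\kappa)$ be the set of correlation paths that satisfy both assumptions. Some form of Assumption 4.2 is needed, since an occupation law does not record the order of repeated visits. No entry has to be monotone, and the entry that moves may change with time.

**Theorem 3 (Stability)** *There is a constant $C=C(\gamma,L,\kappa)$ such that, for all $d$, all $m\ge1$ and all $\Sigma,\widetilde\Sigma\in\mathcal P_d(\gamma,L,\kappa)$,*

$$\sup_{\|\xi\|_1^2\le m}|\chi_\Sigma(\xi)-\chi_{\widetilde\Sigma}(\xi)|\le m^{-2\gamma-1}\quad\Longrightarrow\quad\operatorname{dist}(\Sigma,\widetilde\Sigma)\le Cm^{-\gamma}.$$

**Theorem 4** *Let $n\ge2$, $2\le d\le e^{\sqrt n}$ and $\Sigma\in\mathcal P\subset\mathcal P_d(\gamma,L,\kappa)$. For every $f$, the estimator (4) satisfies*

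$$\operatorname{dist}(\widehat\Sigma,\Sigma)\le C(\log n)^{-\gamma}$$

*with probability at least $1-Cn^{-1/10}$, and also in expectation. The constant depends only on $(\gamma,L,\kappa)$.*

**Corollary 5 (Graph recovery)** *In Theorem 4, let $\mathcal P$ consist of the invertible paths with $\sup_z\|\Omega(z)\|_1\le M$, and put $\widehat\Omega=\widehat\Sigma^{-1}$. With the same probability,*

$$\operatorname{dist}(\widehat\Omega,\Omega)\le t_n:=CM^2(\log n)^{-\gamma}.$$

*Up to one global time reversal, thresholding $\widehat\Omega$ at $t_n$ then selects no false edge at any time. It selects every edge with $|\Omega_{jk}(z)|>2t_n$.*

Appendix B contains the proofs.

#### 4.2.1 Optimality of the Rate

**Theorem 6** *Let $d\ge2$ and $\kappa<1/2$. There is a constant $c=c(\gamma,L,\kappa)>0$ such that, for $n\ge2$ and even when $f$ is known,*

$$\inf_{\widehat\Sigma}\ \sup_{\Sigma\in\mathcal P_d(\gamma,L,\kappa)}\mathbb E\operatorname{dist}(\widehat\Sigma,\Sigma)\ge c(\log n)^{-\gamma}.$$

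*The same bound holds for estimating $\Omega$ over the class in Corollary 5 when $M\ge2$.*

The proof, in Appendix C, uses graphs with a single edge. Sparsity therefore cannot improve the rate.

## 5. Examples

**A four-cycle and a complete graph.** Let $R_t$ be the planar rotation by $t=2\pi z$, and let $F_t=R_t\operatorname{diag}(1,-1)$. Consider

$$\Sigma(z)=\begin{pmatrix}\mathbf I&B\\B^T&\mathbf I\end{pmatrix},\qquad B=\frac{\mathbf I+R_t}3\quad\text{or}\quad B=\frac{\mathbf I+F_t}3.$$

These paths are twins, with $u=\frac23(1,-i,0,0)^T$ and $v=(0,0,1,i)^T$. All eigenvalues lie in $[1/3,5/3]$.

On the first path, $BB^T=B^TB$ is a multiple of the identity, so the edges $12$ and $34$ are always absent. On the second, $\Omega$ has diagonal blocks $\mathbf I+\frac25(\mathbf I+F_t)$ and off-diagonal blocks $-\frac35(\mathbf I+F_t)$. Its graph is complete whenever $\sin t\ne0$. By (3), the two paths generate identical data. By Corollary 2, either path becomes identifiable if it stops short of a full turn.

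**Constant marginals are needed.** The covariance path $(1+\frac12\cos\pi z)\mathbf I_2$ is injective and has no edge. The path $\mathbf I_2+\frac12F_{2\pi z}$ has an edge at almost every time. They give the same mixture, as an instance of Theorem 4.2 of Letac and Massam (2020).

**A dimension restriction is needed.** For $d\ge4$, the operator $\partial_{12}\partial_{34}-\partial_{13}\partial_{24}$ in the entries of $\Sigma$ annihilates $e^{-\Sigma[\xi]/2}$. Applying it to a bump function gives an undetectable perturbation. Hence no mixing density that is bounded below on an open subset of $\mathbb A$ is identifiable.

## 6. Discussion

Time stamps are unnecessary for identifying an injective path in model (1). Without them, however, the worst-case sample size for accuracy $\epsilon$ is $\exp(\Theta(\epsilon^{-1/\gamma}))$.

Our results describe information limits. The estimator (4) is an exhaustive search that uses $(\gamma,L,\kappa)$, and the constant in Theorem 3 comes from compactness and is not explicit. When many edges move at once, a single observation should reveal its own time approximately, and polynomial rates may return. We leave that regime open.

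## Appendix A. Proof of Identifiability

A finite signed measure $\sigma$ with compact support in $\mathbb A$ is *invisible* if $\int e^{i\Sigma[\xi]}d\sigma=0$ for all $\xi\in\mathbb R^d$. By scaling and conjugation, this says that its image under every map $\Sigma\mapsto\Sigma[\xi]$ is zero. The main step is the following lemma, proved in Appendix E.

**Lemma 7** *Let $\sigma$ be invisible.*

1. *For every Ásgeirsson ellipse $E$ there is $c\in\mathbb R$ with $\sigma|_E=c\,\omega_E$ and $\sigma|_{E^*}=-c\,\omega_{E^*}$.*
2. *If all these constants vanish, then $|\sigma|$ vanishes on every rectifiable set.*

### A.1 Proof of Theorem 1

Sufficiency follows from (3). Conversely, suppose $\mathbb P_\nu=\mathbb P_\mu$. Taking coordinate vectors for $\xi$ shows that $\nu$ is carried by correlation matrices. Hence $\sigma=\mu-\nu$ is invisible.

By Lemma 7, the restrictions of $\sigma$ to distinct ellipses are mutually singular. So only countably many ellipses $E_k$ have $c_k:=\sigma(E_k)>0$, and $\sum_kc_k\omega_{E_k}\le\sigma^+\le\mu$. The measure

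$$\sigma_0=\sigma-\sum_kc_k(\omega_{E_k}-\omega_{E_k^*})$$

is invisible and vanishes on every Ásgeirsson ellipse. By Lemma 7, it vanishes on the rectifiable set that carries $\mu$. Off that set it is nonpositive, since it is a restriction of $\mu-\nu$. Its total mass is zero, so $\sigma_0=0$. ∎

### A.2 Proof of Corollary 2

The range of $\Sigma$ is homeomorphic to an interval, so it contains no ellipse. Theorem 1 gives the first claim. If $\widetilde\Sigma$ is continuous and injective with the same occupation law, then it has the same range. The map $\Sigma^{-1}\circ\widetilde\Sigma$ is then a homeomorphism of $[0,1]$ that preserves Lebesgue measure, so it is $z$ or $1-z$. ∎

## Appendix B. Proof of the Estimation Rate

The functions in $\mathcal H(\gamma,L)$ that are bounded by one form a compact subset $\mathcal K$ of $C^1[0,1]$. By interpolation, a difference $g$ of two of them satisfies

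$$\|g'\|_\infty\le C\|g\|_\infty^{1-1/\gamma}.\tag{6}$$

We need two lemmas about a fixed path $\Sigma\in\mathcal P_d(\gamma,L,\kappa)$. Their proofs are in Appendix E.

**Lemma 8 (Localization)** *For each $z_0\in[0,1]$ there are a relatively open interval $J\ni z_0$, a closed ball $B\subset\{\|\xi\|_1\le1\}$ and $c>0$ such that, for $\xi\in B$,*

$$\Sigma'(z)[\xi]\ge c\quad(z\in J),\qquad|(\Sigma(z)-\Sigma(z_0))\xi|\ge c\quad(z\notin J).$$

For smooth $a$ supported inside $B$, let $g_a(D,\cdot)$ be the density of the image of the matrix-valued measure $a(\xi)\xi\xi^Td\xi$ under $\xi\mapsto D[\xi]$. On the open set of $D$ with $D\xi\ne0$ throughout $B$, this map is a submersion, so $g_a(D,x)$ is jointly smooth.

**Lemma 9 (Linearized injectivity)** *Let $\Delta:[0,1]\to\mathbb S_0$ be bounded and measurable. If $\int_0^1\Delta(z)[\xi]e^{i\Sigma(z)[\xi]}dz=0$ for all $\xi$, then $\Delta=0$ almost everywhere.*

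### B.1 Proof of Theorem 3

In Steps 1–3 the dimension is fixed.

**Step 1: compactness.** Suppose the claim fails. Then there are $\Sigma_k,\widetilde\Sigma_k,m_k$ that satisfy the hypothesis with $m_k^\gamma\operatorname{dist}(\Sigma_k,\widetilde\Sigma_k)\to\infty$. In particular, $m_k\to\infty$.

Along a subsequence both paths converge in $C^1$, and the limits have the same transform $\chi$. By Corollary 2, after reversing $\widetilde\Sigma_k$ if necessary, they have a common limit $\Sigma$. Put

$$\epsilon_k=\sup_z\|\widetilde\Sigma_k(z)-\Sigma_k(z)\|_{\max},\qquad h_k=\epsilon_k^{1/\gamma},\qquad\Delta_k=(\widetilde\Sigma_k-\Sigma_k)/\epsilon_k.$$

Then $\epsilon_k\to0$, $\epsilon_k=o(h_k)$ and $1/m_k=o(h_k)$.

By (6), $\Delta_k$ is $C/h_k$-Lipschitz. We can therefore choose $z_k\in[ch_k,1-ch_k]$ with $\|\Delta_k(z_k)\|_{\max}\ge1/2$. Along a further subsequence, $z_k\to z_0$, $\Delta_k(z_k)\to\Delta_*\ne0$, and $\Delta_k\to\Delta$ weak-star in $L^\infty$. For fixed $\xi$,

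$$i\int_0^1\Delta(z)[\xi]e^{i\Sigma(z)[\xi]}dz=\lim_k\frac{\chi_{\widetilde\Sigma_k}(\xi)-\chi_{\Sigma_k}(\xi)}{\epsilon_k}=0.$$

Lemma 9 gives $\Delta=0$.

**Step 2: a band-limited test function.** Choose a real Schwartz function $K(x)=\int_{-1}^1\widehat K(s)e^{isx}ds$ with integral one. Define

$$H_{k,\tau}(z)=\Sigma_k(z)+\tau\epsilon_k\Delta_k(z)-\Sigma_k(z_k),$$

$$\Lambda_k(\xi)=\int_0^1\!\!\int_0^1m_kK\big(m_kH_{k,\tau}(z)[\xi]\big)\,\Delta_k(z)[\xi]\,dz\,d\tau.$$

Insert the Fourier representation of $K$ and integrate in $\tau$. Uniformly over $\|\xi\|_1\le1$,

$$|\Lambda_k(\xi)|\le\frac C{\epsilon_k}\int_0^1\big|(\chi_{\widetilde\Sigma_k}-\chi_{\Sigma_k})(\sqrt{sm_k}\,\xi)\big|\frac{ds}s\le\frac C{\epsilon_km_k^\gamma}\to0.\tag{7}$$

The second inequality holds because the difference is at most $\min(m_k^{-2\gamma-1},2sm_k)\le\sqrt{2s}\,m_k^{-\gamma}$.

**Step 3: localization.** Take $J$ and $B$ from Lemma 8, and $a$ as above. Split $\int a\Lambda_k\,d\xi$ according to whether $z\in J$. The part from $z\notin J$ is

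$$\int_0^1\!\!\int_{J^c}\operatorname{tr}\Big(\Delta_k(z)\int m_kK(m_kx)\,g_a(H_{k,\tau}(z),x)\,dx\Big)dz\,d\tau.$$

The inner integral converges uniformly to $g_a(\Sigma(z)-\Sigma(z_0),0)$. Since $\Delta_k\to0$ weak-star, this part tends to zero.

On $J$, the function $y(z)=H_{k,\tau}(z)[\xi]$ has $y'\ge c/2$ for large $k$, and $|y(z_k)|\le\epsilon_k$. Substitute $x=m_ky(z)$. The range of $x$ contains $[-cm_kh_k,cm_kh_k]$, which exhausts $\mathbb R$. The integrand becomes $K(x)\Delta_k(z)[\xi]/y'(z)$, where for fixed $x$

$$|z-z_k|\le C(|x|/m_k+\epsilon_k)=o(h_k).$$

Dominated convergence and (7) now give

$$\int a(\xi)\frac{\Delta_*[\xi]}{\Sigma'(z_0)[\xi]}\,d\xi=0.$$

As $a$ is arbitrary, $\Delta_*=0$, a contradiction.

**Step 4: removing the dimension.** Partition $\mathcal K$ into $N=N(\gamma,L,\kappa)$ cells of $C^1$ diameter at most $\kappa/2$. For each of $\Sigma$ and $\widetilde\Sigma$, select one entry from every occupied cell. Let $S$ collect the row and column indices of the selected entries, so that $|S|\le4N$. For both paths, every principal submatrix containing $S$ satisfies Assumption 4.2 with $\kappa/2$.

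Apply the fixed-dimension result to each index set $S\cup\{j,k\}$. It gives an orientation in which the error is at most $Cm^{-\gamma}$, with $C$ independent of $d$. If all these orientations agree, we are done. Otherwise, comparing the endpoints of the $S$-block gives $\kappa/2\le2Cm^{-\gamma}$, and the claim follows from $\operatorname{dist}\le2$. ∎

### B.2 Proofs of Theorem 4 and Corollary 5

We may assume that $n$ is large. Let $b=2\sqrt{\log n}$, and let $\bar Y$ be $Y$ with each coordinate clipped to $[-b,b]$. The normal scores also lie in $[-b,b]$. On $|x|\le b\sqrt m=(\log n)/10$, the function $\psi(x)=e^{(1+i)x}$ is $\sqrt2n^{1/10}$-Lipschitz. We bound three errors uniformly over $\|\xi\|_1^2\le m$.

*Ranks.* The sequences $(\widehat Y_{lj})_l$ and $(\bar Y_{lj})_l$ are similarly ordered. Their mean absolute difference is therefore the $L^1$ distance between their empirical distribution functions. This is at most $2b(\|\widehat F_j-\Phi\|_\infty+1/n)$, where $\widehat F_j$ is the empirical distribution function of $(Y_{lj})_l$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, replacing $\widehat Y$ by $\bar Y$ costs at most $Cn^{1/10}b\sqrt{m\log d/n}$ in expectation.

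*Sampling.* Let $\varepsilon_l$ be independent random signs. By symmetrization and contraction, the expected supremum of the centered average of $\psi(\xi^T\bar Y_l)$ is at most

$$Cn^{1/10}\sqrt m\ \mathbb E\Big\|\frac1n\sum_l\varepsilon_l\bar Y_l\Big\|_\infty\le Cn^{1/10}b\sqrt{m\log d/n}.$$

*Clipping.* We have $\|\xi^T(Y-\bar Y)\|_{L^2}\le C\sqrt m/n$ and $\|e^{\xi^TY}\|_{L^2}\le e^m$. Since $|\psi(x)-\psi(x')|\le\sqrt2|x-x'|(e^x+e^{x'})$, the bias is at most $C\sqrt m\,n^{-9/10}$.

Thus $\delta_n=\sup_\xi|\widehat\chi(\xi)-\chi_\Sigma(\xi)|$ satisfies $\mathbb E\delta_n\le Cn^{-3/20}\log n$. By (4), $\sup_\xi|\chi_{\widehat\Sigma}-\chi_\Sigma|\le2\delta_n+m/n$. By Markov's inequality, this exceeds $m^{-2\gamma-1}$ with probability at most $Cn^{-1/10}$. Theorem 3 and the bound $\operatorname{dist}\le2$ prove Theorem 4.

Corollary 5 follows from $\widehat\Omega-\Omega=\widehat\Omega(\Sigma-\widehat\Sigma)\Omega$. ∎

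## Appendix C. Proof of Theorem 6

Let $m=\lceil\log_2n\rceil$, fix a nonzero $\varphi\in C_c^\infty(0,1)$, and define

$$g(x)=\binom m{\lfloor m/2\rfloor}^{-1}\sum_{j=0}^m(-1)^j\binom mj\varphi((m+1)x-j),\qquad F(x)=x+c_0m^{-\gamma}g(x).$$

The summands have disjoint supports, so $\|g\|_\infty=\|\varphi\|_\infty$ and $\|g^{(k)}\|_\infty\le C_km^k$. Hence $F-\mathrm{id}$ has $C^\gamma$ norm $O(c_0)$, uniformly in $m$. For small $c_0$, the map $F$ is a diffeomorphism of $[0,1]$, and $F^{-1}-\mathrm{id}$ also has $C^\gamma$ norm $O(c_0)$.

Consider the two paths with $\Sigma_{12}(z)=z/2$ and $\Sigma_{12}(z)=F^{-1}(z)/2$, all other correlations being zero. Both belong to $\mathcal P_d(\gamma,L,\kappa)$ and have $\|\Omega(z)\|_1\le2$. Their distance is at least $cm^{-\gamma}$. So is the distance between their inverses, since $\Omega_{12}=-\Sigma_{12}/(1-\Sigma_{12}^2)$.

As an $m$-th finite difference, $g$ is orthogonal to polynomials of degree below $m$. The two laws of $\Sigma_{12}(Z)$ therefore share their first $m$ moments. By Mehler's formula, the density of the first two coordinates of $Y$ relative to $N(0,\mathbf I_2)$ is

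$$\sum_k\mathbb E[\Sigma_{12}(Z)^k]\,H_k(y_1)H_k(y_2),$$

where the $H_k$ are the orthonormal Hermite polynomials. The $L^1$ distance between the two mixtures is thus at most $(\sum_{k>m}4^{-k})^{1/2}\le1/n$. The total variation distance between the samples is at most $1/2$, and Le Cam's two-point bound completes the proof. ∎

## Appendix D. Auxiliary Lemmas for Invisible Measures

Here $d$ is fixed. We treat two settings together.

- **Setting I.** The measure $\sigma$ is invisible, $\beta=|\sigma|$, and $w(q,\xi)=(d\sigma/d\beta)(q)\in\{-1,1\}$.
- **Setting II.** The pair $\Sigma,\Delta$ is as in Lemma 9, $\beta$ is the occupation law, and $w(\Sigma(z),\xi)=\Delta(z)[\xi]$.

In both, $w(q,\cdot)$ is a homogeneous polynomial with bounded coefficients. Scaling and conjugation give

$$\int w(q,\xi)\,G(q[\xi])\,\beta(dq)=0\quad\text{for all }\xi\text{ and all bounded Borel }G.\tag{8}$$

### D.1 Small Sets and Flats

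**Lemma 10** *In Setting I, $\beta(N)=0$ for every Borel set $N$ of length zero.*

**Proof** We use induction on $d$. For $d=1$, the space $\mathbb A$ is a point and $\sigma=0$. For $d\ge2$, we may take $N$ compact.

Describe a matrix by its off-diagonal first row $r$ and its remaining block $T$. At $\xi=(\lambda,\eta)$, its quadratic form is $\lambda^2+2\lambda r^T\eta+T[\eta]$. All powers of $2\lambda r^T\eta+T[\eta]$ integrate to zero. Comparing coefficients of $\lambda$ gives $\int(r^T\eta)^aT[\eta]^j\,d\sigma=0$ for all $a,j\ge0$. Summing the exponential series and applying Fourier inversion, we obtain

$$\int(T[\nabla]^j\phi)(r)\,d\sigma=0,\qquad\phi\in C_c^\infty(\mathbb R^{d-1}).\tag{9}$$

Let $N'$ be the projection of $N$ on the $r$ coordinates, and fix $\eta$. The set $N_\eta=\{\eta^Tr:r\in N'\}$ is compact and Lebesgue null. Choose smooth $0\le g_k\le1$ with a common compact support that converge pointwise to $1_{N_\eta}$. Let $G_k$ be the $2j$-fold primitive of $g_k$ from $-\infty$. Its derivatives of order below $2j$ tend to zero locally uniformly.

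Put $\phi(r)=\varrho(r)G_k(\eta^Tr)$ in (9) and let $k\to\infty$. For every test function $\varrho$,

$$\int\varrho(r)1_{N_\eta}(\eta^Tr)\,T[\eta]^j\,d\sigma=0.$$

Disintegrate $\sigma$ over the $r$-marginal of $|\sigma|$. For almost every $r\in N'$, the conditional measure $\sigma_r$ annihilates $T[\eta]^j$ for all $j$ and all rational $\eta$. It is therefore invisible in dimension $d-1$. By induction, $|\sigma_r|$ vanishes on the slice of $N$ at $r$. ∎

The *flat* through $p\in\mathbb A$ with direction $u\ne0$ is $\mathbb A\cap(p+u\odot\mathbb R^d)$.

**Lemma 11** *If $F$ is a flat with direction $u$, then $w(q,\cdot)$ vanishes on $u^\perp$ for $\beta$-almost every $q\in F$. In Setting I, this means $\beta(F)=0$.*

**Proof** Take $|u|=1$, $p\in F$ and $\xi=R\eta+u/R$ with $\eta\perp u$. For $D=q-p$,

$$D[\xi]=R^2D[\eta]+2u^TD\eta+R^{-2}D[u].$$

Divide the identity $\int w(q,\xi)e^{iD[\xi]}d\beta=0$ by $R^{\deg w}$, integrate it against a test function of $\eta$, and let $R\to\infty$. By the Riemann–Lebesgue lemma, only those $D$ whose form vanishes on $u^\perp$ contribute. These are the matrices $D=u\odot v(q)$, and $v(q)\perp u$ because the trace is zero. Hence

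$$\int_Fw(q,\eta)e^{iv(q)^T\eta}\beta(dq)=0,\qquad\eta\in u^\perp.\tag{10}$$

In Setting I, Fourier uniqueness finishes the proof.

In Setting II, let $Z_F=\Sigma^{-1}(F)$, and let $v(z)$ be the projection of $2(\Sigma(z)-p)u$ on $u^\perp$. This map is Lipschitz on $[0,1]$. On the compact set $Z_F$ it equals $v(\Sigma(z))$ and is bi-Lipschitz. By (10), Fourier inversion and mollification,

$$\int_{Z_F}\operatorname{tr}\big(\Delta(z)\nabla^2\phi(v(z))\big)dz=0,\qquad\phi\in C^2(u^\perp).$$

Given continuous symmetric operators $H(z)$ on $u^\perp$, put $\phi_1(z)=\int_0^zH\,dv$ and $\phi_0(z)=\int_0^z\phi_1^Tdv$. The Taylor remainders of the jet $(\phi_0,\phi_1,H)$ between $v(z)$ and $v(z')$ are uniformly $o(|z-z'|^2)$, $o(|z-z'|)$ and $o(1)$, respectively. On $Z_F$ these are the hypotheses of the extension theorem of Whitney (1934). So some $\phi\in C^2$ has $\nabla^2\phi(v(z))=H(z)$ on $Z_F$. As $H$ is arbitrary, the claim follows. ∎

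In particular, $\beta$ has no atoms in either setting.

### D.2 An Identity on the Cone of a Tangent

Let $\Gamma$ be any arc in $\mathbb A$ in Setting I, and let $\Gamma=\Sigma$ in Setting II. The restriction of $\beta$ to $\Gamma$ is the image of a measure $\theta(t)dt$. In Setting I this follows from Lemma 10, and in Setting II we have $\theta=1$.

For $A\ne0$, let $\mathsf c_A$ be surface measure on $\{A[\xi]=0\}\setminus\ker A$, weighted by $|2A\xi|^{-1}$. For $D=u\odot v\in\mathbb S_0$ of rank two, let $\mathsf k_D$ be Lebesgue measure on $\ker D$ divided by $|u||v|$. For every other $D$, set $\mathsf k_D=0$.

**Lemma 12** *For almost every $t$, with $p=\Gamma(t)$ and $A=\Gamma'(t)$,*

$$\theta(t)\,w(p,\cdot)\,\mathsf c_A+\int w(q,\cdot)\,\mathsf k_{q-p}\,\beta(dq)=0\tag{11}$$

*as locally finite measures on $\mathbb R^d\setminus\ker A$.*

**Proof** Take a closed interval $J$ and a closed ball $B$ such that $|(\Gamma(t)-\Gamma(s))\xi|\ge c|t-s|$ for $s,t\in J$ and $\xi\in B$. The interiors of countably many such products cover all $(t,\xi)$ with $t$ interior and $\Gamma'(t)\xi\ne0$. For smooth $a$ supported inside $B$, put

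$$\mathcal I(q,D)=\int a(\xi)w(q,\xi)e^{iD[\xi]}d\xi.$$

We use three standard facts, whose constants are uniform in $q$.

(a) Fresnel's formula in an eigenbasis gives $|\mathcal I(q,D)|\le C\prod_j(1+|\lambda_j(D)|)^{-1/2}$. By (F), $R|\mathcal I(q,RD)|\le C/\|D\|$ for nonzero $D\in\mathbb S_0$. Moreover, $R\,\mathcal I(q,RD)\to2\pi\int aw\,d\mathsf k_D$ as $R\to\infty$. For rank at least three this follows from the bound, and for rank two it is Fourier inversion for the phase $xy$.

(b) If $|D\xi|\ge c\|D\|$ on $B$, integration by parts gives $|\mathcal I(q,D)|\le C(1+\|D\|)^{-2}$.

(c) If $A\xi\ne0$ on $B$, the coarea formula and Fourier inversion give $\int_{\mathbb R}\mathcal I(q,\tau A)d\tau=2\pi\int aw\,d\mathsf c_A$.

For continuous $b$ supported inside $J$, define

$$\Psi_R(q)=R\int b(t)\,\mathcal I\big(q,R(q-\Gamma(t))\big)dt.$$

By (8), $\int\Psi_R\,d\beta=0$.

Let $\Gamma(s)$ be a point of $\Gamma(J)$ nearest to $q$, at distance $\delta$, and let $C_1$ be large. Where $|t-s|\le C_1\delta$, fact (a) bounds $R|\mathcal I|$ by $C/\delta$. Elsewhere, (b) bounds it by $CR(1+R|t-s|)^{-2}$. Therefore

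$$\sup_{R,q}\ R\int_J\big|\mathcal I\big(q,R(q-\Gamma(t))\big)\big|\,dt<\infty.\tag{12}$$

If $\delta=0$, substitute $t=s-\tau/R$. Then (b) and (c) give $\Psi_R(q)\to2\pi b(s)\int aw\,d\mathsf c_{\Gamma'(s)}$. If $\delta>0$, then (a) gives

$$\Psi_R(q)\to2\pi\int b(t)\int aw\,d\mathsf k_{q-\Gamma(t)}\,dt.$$

This last expression is zero when $\delta=0$, because the kernels then miss $B$.

By (12), we may pass to the limit in $\int\Psi_R\,d\beta$. The bound (12) also holds with $w$ replaced by one. Fatou's lemma then gives local finiteness for almost every $t$ and justifies Fubini's theorem. Varying $b$, and taking $a$ from a countable dense family, proves (11). ∎

### D.3 Geometry of Rank-Two Differences

For $S\subset\{1,\dots,d\}$, let $\mathbb B_S$ be the symmetric matrices supported on $S\times S^c$ and its transpose. We identify them with their $S\times S^c$ blocks, so that the rank is twice the *block rank*. Let $\mathcal Q_S\subset\mathbb B_S$ be the matrices of block rank at most one. This set is defined by equations of degree at most two. By (F), every rank-two element of $\mathbb S_0$ lies in some $\mathcal Q_S$.

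We use two elementary facts about $D_1,D_2\in\mathcal Q_S$.

**(R1)** If $D_1-D_2=u\odot v\ne0$, then $D_1$ lies in $u\odot\mathbb R^d$ or in $v\odot\mathbb R^d$.

**(R2)** If $D_1-D_2$ has block rank two, with column space $U$ and row space $V$, then $D_1,D_2\in U\otimes V$.

**Lemma 13** *Let $E$ be as in (2).*

1. *If $q\in\mathbb A$ and $q-E(t)$ has rank two for infinitely many $t$, then $q\in E^*$.*
2. *Fix $t$. The matrices $E^*(s)-E(t)$ have rank two, and their kernels are pairwise disjoint outside $\ker E'(t)$. Each kernel contains a vector $\xi$ with $E'(t)[\xi]=0$ and $E'(t)\xi\ne0$.*

**Proof** Let $U$ and $V$ be spanned by the real and imaginary parts of $u$ and of $v$, respectively. Every element of $U\otimes V$ has the form $\operatorname{Re}(\zeta_1u\odot v+\zeta_2u\odot\bar v)$. Its block rank is at most one exactly when $|\zeta_1|=|\zeta_2|$.

In part 1, some $S$ has $q-E(t)\in\mathcal Q_S$ for infinitely many $t$. This then holds for all $t$, since the equations are trigonometric polynomials. In particular, $S$ separates the supports of $u$ and $v$. Applying (R2) at $t=0$ and $t=\pi$ gives $q-\Sigma_0\in U\otimes V$. Its coordinates satisfy $|\zeta_1-e^{it}|=|\zeta_2|$ for all $t$. Hence $\zeta_1=0$ and $|\zeta_2|=1$.

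For part 2, the rank is two by the criterion above. The map $\xi\mapsto(x,y)=(u^T\xi,v^T\xi)$ is onto $\mathbb C^2$, and $\ker E'(t)=\{x=y=0\}$. The form of $E^*(s)-E(t)$ is $\operatorname{Re}(e^{is}x\bar y-e^{it}xy)$. Its gradient vanishes exactly when

$$e^{is}\bar y=e^{it}y\quad\text{and}\quad e^{-is}\bar x=e^{it}x.$$

These equations determine $s$ unless $x=y=0$. For each $s$ they have a solution with $x=0$ and $y\ne0$, which is the required vector. ∎

**Lemma 14** *There are countably many Ásgeirsson ellipses $E$ with $E^*\subset\operatorname{supp}\beta$ such that the following holds for almost every $t$ with $\theta(t)>0$. Either $\Gamma(t)$ lies on one of these ellipses, or the polynomial $\Gamma'(t)[\cdot]$ divides $w(\Gamma(t),\cdot)$.*

**Proof** **Step 1: decomposition of the arc.** Split the arc according to whether its tangent has rank two. Up to a null set, partition each part into countably many pieces $P$ of positive length with this property: a polynomial of degree at most two that vanishes on a subset of $P$ of positive length vanishes on $P$.

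To find a piece, choose a subset of positive length whose space of vanishing polynomials of degree at most two has maximal dimension. A maximal disjoint family of such pieces exhausts the part. After deleting a null set, every point of $P$ is a density point, so its tangent lies in $W=\operatorname{span}(P-P)$.

Fix $P$, and define the compact sets

$$Q_S=\{q\in\operatorname{supp}\beta:P-q\subset\mathcal Q_S\}.$$

Call $S$ *active* if $\beta(Q_S)>0$. In that case $Q_S$ is infinite and $W\subset\mathbb B_S$.

If $q\in\operatorname{supp}\beta$ lies in no $Q_S$, then $q-p$ has rank two only for a null set of $p\in P$. By Fubini's theorem, for almost every $p\in P$ the integral in (11) can be restricted to the active sets $Q_S$. Fix such a point $p=\Gamma(t)$ with $\theta(t)>0$, and put $A=\Gamma'(t)$.

**Step 2: tangents of rank two.** Write $A=u\odot v$. By symmetry, it suffices to show that $w(p,\cdot)$ vanishes on $u^\perp$. Let $F$ be the flat through $p$ with direction $u$.

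Distinct flats with the same direction are disjoint. Three flats with pairwise nonproportional directions share at most one point, because a nonzero quadratic form has at most two linear factors. Since $\beta$ has no atoms, only countably many flats, counted with their directions, have positive mass. Lemma 11 therefore settles the case $\beta(F)>0$ for almost every $p$.

Now suppose $\beta(F)=0$, and let $S$ be active. Since $A\in\mathbb B_S$, the vector $u$ is supported in $S$ or in $S^c$. Suppose $q\in Q_S$, with $q-p=u_1\odot v_1$, and $\mathsf k_{q-p}$ charges $u^\perp$. Then $\ker(q-p)\subset u^\perp$, so $u\in\operatorname{span}(u_1,v_1)$. The supports force $u$ to be proportional to $u_1$ or $v_1$, and hence $q\in F$.

The integral in (11) thus vanishes on $u^\perp$, and so does $w(p,\cdot)$.

**Step 3: tangents of higher rank.** Now $A[\cdot]$ is irreducible and indefinite. Any nonempty relatively open subset of $\{A[\xi]=0\}\setminus\ker A$ is Zariski dense in this quadric. By (11) and compactness of the $Q_S$, divisibility follows once we find $\xi$ with

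$$A[\xi]=0,\qquad A\xi\ne0,\qquad(q-p)\xi\ne0\ \text{ for all }q\text{ in all active }Q_S.\tag{13}$$

This is immediate if no $S$ is active, so assume some $S$ is. Note that a flat contains only countably many points of $P$, since the tangent at a nonisolated point of the intersection would have rank two.

Take distinct $q_1,q_2\in Q_S$. If $q_1-q_2$ had block rank one, (R1) would put $P$ in the union of two flats. So it has block rank two, and (R2) gives $P\subset q_1+U\otimes V$ for its column and row spaces. Short chords of $P$ also have block rank two. A second use of (R2) gives $Q_S\subset q_1+U\otimes V$.

Identify $U\otimes V$ with $\mathbb R^{2\times2}$, equipped with the nondegenerate quadratic form $\det$. Since $\det(p'-q)=0$ on $P\times Q_S$, the spaces $W$ and $W_S=\operatorname{span}(Q_S-Q_S)$ are orthogonal for this form. Each contains a vector with nonzero determinant. A line in such a direction meets a translate of $\{\det=0\}$ in at most two points, whereas $P$ and $Q_S$ are infinite. Hence both spaces have dimension at least two, and therefore exactly two. There are two cases.

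*Case (a): $W$ contains a matrix $N$ of rank two.* For each active $S$, choose bases $u_0,u_1$ of $U$ and $v_0,v_1$ of $V$ with $N=u_0\odot v_0$. Write

$$q-p=\sum_{a,b\in\{0,1\}}D_{ab}\,u_a\odot v_b.$$

Since $N$ is orthogonal to $W_S$, the coefficient $D_{11}$ is the same for all $q\in Q_S$. If it is zero, then $D_{01}D_{10}=0$, so $p$ lies in one of two fixed flats through $q_1$. Discarding countably many $p$, we may assume $D_{11}\ne0$ for every active $S$.

Let $\xi\in\ker N$ satisfy $A\xi\ne0$. Then $u_0^T\xi=v_0^T\xi=0$ and $(u_1^T\xi,v_1^T\xi)\ne0$. The vector $2(q-p)\xi$ has coefficients $D_{11}v_1^T\xi$ on $u_1$ and $D_{11}u_1^T\xi$ on $v_1$, so it is nonzero. This holds for every active $S$.

To arrange $A[\xi]=0$ as well, fix one active $S$. Choose $\xi$ so that $(u_0^T\xi,u_1^T\xi,v_0^T\xi,v_1^T\xi)$ is $(0,1,0,0)$ or $(0,0,0,1)$. Both choices lie in $\ker N$ and have $A[\xi]=0$. At least one has $A\xi\ne0$, because $A$ is not a multiple of $N$. This gives (13).

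*Case (b): $\det$ is definite on $W$.* Then $\mathbb R^{2\times2}=W\oplus W_S$, so the affine hulls of $P$ and $Q_S$ meet at a point $\Sigma_0$. By orthogonality, $\det(p'-\Sigma_0)=-\det(q-\Sigma_0)$ on $P\times Q_S$. Thus $P$ lies on an ellipse

$$E(t)=\Sigma_0+A_1\cos t+A_2\sin t,$$

where $A_1$ and $A_2$ are orthogonal and have equal nonzero determinants. It follows that $\det(A_1-iA_2)=0$, so $A_1-iA_2=u\odot v$ with complex $u,v$ supported in $S$ and $S^c$. Since $A_1$ has block rank two, $E$ is an Ásgeirsson ellipse.

By Lemma 13, every active $Q_S$ lies in $E^*$. If $E^*\subset\operatorname{supp}\beta$, we add $E$ to our countable family. Otherwise, choose $E^*(s)\notin\operatorname{supp}\beta$. Since $A$ is tangent to $E$ at $p$, the vector that Lemma 13 supplies for this $s$ satisfies (13). ∎

## Appendix E. Proofs of Lemmas 7–9

### E.1 Proof of Lemma 7

Write $\sigma|_E$ as $\vartheta(t)dt$, and let $\sigma^*$ be $\sigma|_{E^*}$ in the parameter $s$. Apply Lemma 12 to subarcs of $E$. By Lemma 13 and Fubini's theorem, for almost every $t$,

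$$\vartheta(t)\,\mathsf c_{E'(t)}+\int\mathsf k_{E^*(s)-E(t)}\,\sigma^*(ds)=0.$$

For the invisible measure $\omega_E-\omega_{E^*}$, the same identity reads $\mathsf c_{E'(t)}=\int\mathsf k_{E^*(s)-E(t)}\,ds$. Hence

$$\int\mathsf k_{E^*(s)-E(t)}\,\big(\sigma^*(ds)+\vartheta(t)\,ds\big)=0\quad\text{outside }\ker E'(t).$$

There the measures $\mathsf k_{E^*(s)-E(t)}$ are nonzero and are carried by disjoint sets, on which $s$ is a Borel function of $\xi$. So $\sigma^*(ds)=-\vartheta(t)\,ds$ for almost every $t$. This forces $\vartheta$ to be constant and proves part 1.

For part 2, a nonzero quadratic form cannot divide $w=\pm1$. By Lemma 14, the restriction of $|\sigma|$ to any arc is therefore carried by countably many Ásgeirsson ellipses, and so it is zero. Lemma 10 handles the remaining set of length zero. ∎

### E.2 Proof of Lemma 8

Put $D(z)=\Sigma(z)-\Sigma(z_0)$ and fix $r>0$. For $|z-z_0|\ge r$, Assumption 4.2 and (F) bound two singular values of $D(z)$ from below. Hence the set $\{|\xi|\le1:|D(z)\xi|\le C\delta\}$ has volume $O(\delta^2)$. A grid of $O(1/\delta)$ values of $z$ shows that the union of the kernels of these $D(z)$ has measure zero. Letting $r\to0$, the same holds for $\bigcup_{z\ne z_0}\ker D(z)$.

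Since $\Sigma'(z_0)$ is indefinite, we can choose $\xi_0$ outside this union with $\|\xi_0\|_1<1$ and $\Sigma'(z_0)[\xi_0]>0$. Choose $J$ and a ball $B$ around $\xi_0$ so that the first inequality holds. Since $J^c$ is compact, shrinking $B$ gives the second. ∎

### E.3 Proof of Lemma 9

In Setting II, the support of $\beta$ is an arc and contains no ellipse. Lemma 14 gives $\Delta(z)=\alpha(z)\Sigma'(z)$ almost everywhere, with $\alpha$ bounded.

Fix $z_0$, take $J$ and $B$ from Lemma 8, and choose $a$ with $\int a=1$. Let $t\in(0,1)$ be a Lebesgue point of $\alpha$ near $z_0$. In (8), take for $G$ the uniform density on an interval of length $\delta$ centered at $\Sigma(t)[\xi]$. Integrate against $a$ and let $\delta\to0$. On $J$ the function $\Sigma(z)[\xi]$ is increasing, so that part tends to $\alpha(t)$. We obtain

$$\alpha(t)=-\int_{J^c}\operatorname{tr}\big(\Delta(z)\,g_a(\Sigma(z)-\Sigma(t),0)\big)dz.$$

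The right side is $C^1$ in $t$ near $z_0$. So $\alpha$ has a version in $C^1[0,1]$.

Integration by parts in the hypothesis now shows that the image under $\Sigma$ of

$$\alpha(1)\delta_1-\alpha(0)\delta_0-\alpha'(z)\,dz$$

is invisible, where $\delta_0$ and $\delta_1$ are point masses. It is carried by an arc, so Lemma 7 shows that it is zero. Since $\Sigma$ is injective, $\alpha(0)=0$ and $\alpha'=0$. Hence $\Delta=0$. ∎
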